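# Universality of Spatio-Temporal Graph Oscillators Through Bumps and Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

STORM is a temporal graph neural network based on a forced wave equation. Its main theorem states that it approximates every causal continuous operator, uniformly on compact sets of inputs. We give a self-contained proof from two short lemmas. First, a particle driven by a ReLU bump records whether the input ever entered a given region. Second, a minimum of finitely many cones converts these records into the target. The proof uses no integral transform, no Stone–Weierstrass theorem and no approximation theorem for neural networks. When the readout sees the whole hidden state, we obtain the stated theorem, even without its node-discrimination hypothesis. When the readout is shared across nodes, the statement is false as printed, and the same two lemmas determine exactly which operators can be approximated.

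## 1 Introduction

Networks of oscillators are used to process long sequences [10, 14] and signals on graphs [7]. Their basic guarantee of expressiveness is universality for causal continuous operators. Gravina et al. state this guarantee for their model STORM in [7, Theorem 3.4]. Their argument diagonalizes the Laplacian and then appeals to the universality of Neural Oscillators [10].

Two routes to such results are available. The first reconstructs the input from its windowed sine transform and then approximates a decoder by a network [10, 14, 8]. The second, which is the shortest we know, goes back to Boyd and Chua [5] and was recently used in [1]. It needs three ingredients: completeness of a family of linear filters, the Stone–Weierstrass theorem, and approximation of the resulting polynomial by a network.

In this work, we show that STORM needs none of the three. A nonnegative localized force separates two inputs simply because one integral is zero and the other is positive. Moreover, the usual proof of Stone–Weierstrass uses polynomials to approximate absolute values and minima, which a ReLU network computes exactly.

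Our contributions are threefold. **(i)** We prove the universality theorem in about a page, using only compactness and elementary calculus. **(ii)** For a readout shared across nodes, we give a necessary and sufficient condition for approximability, on every graph and every compact set of inputs. This covers every instance in which the printed statement is true under that reading. **(iii)** We show by examples that the condition is not automatic, and we work it out for positional encodings.

## 2 STORM

This section fixes the notation and the model. Earlier work is discussed in Appendix A.

### 2.1 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes, adjacency matrix $A$ and Laplacian $L=\operatorname{diag}(A\mathbf 1)-A$. Theorems 3.1 and 3.2 and their proofs also hold verbatim for weighted or directed $A$.

An input is a function $X\in C([0,T];\mathbb R^{n\times c})$, and $X_v$ is its row at node $v$. Function spaces carry the supremum norm, and $|\cdot|$ is the largest absolute entry of a matrix. An operator
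$$\Phi:C([0,T];\mathbb R^{n\times c})\to C([0,T];\mathbb R^{n\times c'})$$
is *causal* if $X=X'$ on $[0,t]$ implies $\Phi(X)(t)=\Phi(X')(t)$.

An *MLP* is a finite composition of affine maps and coordinatewise ReLUs. We have
$$x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x),\quad |x|=\operatorname{ReLU}(x)+\operatorname{ReLU}(-x),\quad \min(x,y)=x-\operatorname{ReLU}(x-y).\tag{1}$$
Hence MLPs can be run in parallel, and they are closed under absolute values and finite minima.

### 2.2 Dynamics and Readout

The state $H(t)\in\mathbb R^{n\times d}$ of a STORM layer solves
$$\ddot H=-\widehat LHW-D(H)\odot\dot H+F(X,H),\qquad H(0)=X(0)W_H,\quad \dot H(0)=H(0)W_V.\tag{2}$$
The dissipation is $D(H)=\operatorname{ReLU}(HW_D)$. The force
$$F(X,H)=\varphi([X,H])+S[X,H]U$$
is the sum of a row-wise MLP $\varphi$ and a graph convolution with a fixed shift matrix $S$. The Laplacian with learned resistances is
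$$(\widehat LH)_v=\sum_u A_{vu}\,a_{uv}\,(H_v-H_u),$$
where $a_{uv}$ is an MLP of $(H_u,H_v)$, evaluated at the current or the initial time. The choice $a_{uv}=1$ gives $\widehat L=L$. The parameters $\theta$ include the width $d$, and we consider only those for which (2) is solvable on $[0,T]$ for the inputs in question.

The output $\Psi_\theta(X)(t)$ is obtained by applying an MLP $\rho$ to the state [7, Equation (4)]. This admits two readings.

- **Global readout:** $\Psi_\theta(X)(t)=\rho(H(t))$, with $\rho:\mathbb R^{n\times d}\to\mathbb R^{n\times c'}$. The proof in [7, Appendix C.5] works this way, since it reads out Laplacian eigenmodes, which combine different nodes.
- **Shared readout:** $\Psi_\theta(X)_v(t)=\rho(H_v(t))$, with $\rho:\mathbb R^{d}\to\mathbb R^{c'}$. This matches the discussion of weight sharing that precedes that proof.

We treat both.

## 3 Theoretical Analysis

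We state the results here and prove them in Appendix C. Throughout, $K\subset C([0,T];\mathbb R^{n\times c})$ is compact.

### 3.1 Universality of STORM

**Theorem 3.1 (Universality).** *Let $\Phi$ be causal and continuous. For every $\epsilon>0$ there is a single STORM layer with global readout such that*
$$\sup_{t\in[0,T]}|\Phi(X)(t)-\Psi_\theta(X)(t)|\le\epsilon\qquad\forall X\in K.$$

This is the conclusion of [7, Theorem 3.4]. The inputs need not vanish at time $0$ or discriminate nodes, and the graph need not be connected. The complete proof is in Appendices C.1–C.3.

### 3.2 Universality with a Shared Readout

A shared readout must give equal outputs at nodes that the dynamics cannot tell apart. To describe these nodes, take $X,X'\in K$ and $t>0$. Place $X$ on one copy of $\mathcal G$ and $X'$ on a second copy, and let $L$ and $S$ act on each copy separately. Call a partition of the $2n$ nodes *balanced on $[0,t]$* if:

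- **(B1)** nodes in the same class receive the same input throughout $[0,t]$;
- **(B2)** $L$ and $S$ map class-constant vectors to class-constant vectors.

We call $(X,t,v)$ and $(X',t,v')$ *twins* if some such partition puts node $v$ of the first copy and node $v'$ of the second copy in one class. This is a weighted form of Weisfeiler–Leman equivalence, with input histories as initial colors. At $t=0$, we call them twins if $X_v(0)=X'_{v'}(0)$.

**Theorem 3.2 (Shared readout).** *Let $\Phi$ be continuous and let $0\le\delta<T$. The following are equivalent.*

*(a) For every $\epsilon>0$, some STORM with shared readout satisfies $|\Phi(X)(t)-\Psi_\theta(X)(t)|\le\epsilon$ for all $X\in K$ and $t\in[\delta,T]$.*

*(b) $\Phi(X)_v(t)=\Phi(X')_{v'}(t)$ for all twins $(X,t,v)$, $(X',t,v')$ with $t\in[\delta,T]$.*

*The equivalence holds whether (a) allows one layer or any number of layers.*

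The proof is in Appendix C.4. The case $\delta=0$ is the setting of [7].

### 3.3 Node-Discriminating Inputs

The hypothesis in [7] is that no nontrivial graph automorphism fixes the inputs. It does not imply (b), so with a shared readout the printed theorem needs a correction. Both examples below satisfy that hypothesis, with a causal and continuous $\Phi$.

**The initial time.** On a single edge, let $K$ consist of the constant inputs $(1,2)^\top$ and $(1,3)^\top$, and let $\Phi(X)=AX$. At time $0$ the first node gives the same output for both inputs. Its targets are $2$ and $3$, so the error is at least $1/2$.

**Regular graphs.** The Frucht graph [6] is $3$-regular on the nodes $1,\dots,12$ and has no nontrivial automorphism. Let $K=\{X\equiv\mathbf 1\}$ and $\Phi(X)_v(t)=tv$. Let $S$ have constant row sums, as the adjacency matrix and its usual normalizations do here. The partition with one class is balanced, so all nodes are twins and give the same output. The error is at least $11T/2$.

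With positional encodings on a connected graph, only the first obstruction remains.

**Corollary 3.3 (Node-discriminating inputs).** *Let $\mathcal G$ be connected and let $\Phi$ be causal and continuous. Assume one of the following.*

*(i) One input column is a fixed vector with distinct entries, the same for all $t$ and all $X\in K$.*

*(ii) $X(0)$ has distinct rows for every $X\in K$, and $\Phi$ commutes with the automorphisms of $\mathcal G$.*

*Then STORM with shared readout approximates $\Phi$ uniformly on $K\times[\delta,T]$ for every $\delta\in(0,T)$. It does so on $K\times[0,T]$ if and only if, for inputs in $K$, $X_v(0)=X'_{v'}(0)$ implies $\Phi(X)_v(0)=\Phi(X')_{v'}(0)$.*

The proof is in Appendix C.5. Under (i), causality makes the last condition automatic if all inputs have the same initial value, for example if the signal columns start at zero as in [10].

## 4 Conclusions

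The universality of STORM follows from two facts: bump forces distinguish histories, and minima of cones approximate any continuous quantity that the resulting features determine. The same facts give the exact expressive power of the model with a shared readout. Like the original theorem, our results concern the continuous-time model and give no bound on its width. Rates for oscillators without graph structure are studied in [8].

## A Related Work

**Universality for Causal Operators.** The closest predecessor of [7] is the theorem of Lanthaler, Rusch and Mishra [10]. Its sine-transform lemma also underlies the versions with MLP readout in [14, 8]. We take the quadratic clock from [10], and the idea of handing the initial input to the readout appears in [8]. The plan of separating histories and then using compactness is due to Boyd and Chua [5]. Their result and that of [1] concern time-invariant filters with fading memory. The papers [10] and [1] also obtain affine readouts for their own architectures, which we do not reprove.

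**Bumps and Cones.** Separating two input functions by integrating a localized nonlinear feature appears in the work of Koren and Lanthaler [9] on neural operators. Lemma C.1 is a causal version, in which the model computes the feature exactly. Lemma C.2 is the classical lattice argument [16], written with McShane's minimum of cones [12]. Lattice arguments are applied to neural networks in, for example, [2]. Our contribution is to combine these devices so that the proof for STORM needs no external approximation theorem.

**Expressiveness on Graphs.** The link between separation power and approximation power is standard for static graph networks [3]. For dynamic graphs with finitely many timestamps, [4] proves approximation in probability of targets that respect Weisfeiler–Leman equivalence. Balanced partitions and their invariant subspaces come from coupled cell theory [15, 13], and the necessity half of Theorem 3.2 is the usual invariance argument from that theory.

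## B Choice of the External Force

The proof in [7, Appendix C.5] treats the MLP in the force as a general one, and also allows a linear force. We follow that convention. The experiments of [7] use the narrower map $x\mapsto W\operatorname{ReLU}(x)+b$, for which we make no claim. The two variants below are not needed in Appendix C.

**Affine force.** Theorem 3.1 holds with an affine force, at the cost of using the density of polynomials on an interval. In Appendix C.3, replace the bump columns by the chain $JX,J^2X,\dots$, in which each block drives the next. For a continuous scalar function $g$,
$$J^kg(t)=\frac1{(2k-1)!}\int_0^t s^{2k-1}g(t-s)\,ds.$$
If this vanishes for all $k\ge1$, with $t>0$, then $s\,g(t-s)$ is orthogonal to all polynomials in $s^2$. These are dense in $C([0,t])$, so $g=0$ on $[0,t]$. Applied to the entries of $X-X'$, this replaces Lemma C.1.

**Other MLPs.** For a continuous nonpolynomial activation, networks with one hidden layer are dense in $C(Q)$ for every compact $Q\subset\mathbb R^m$ [11]. Each of our approximants is a finite composition of MLPs and the bounded linear maps $J$, $L$ and $S$, with no feedback. Replacing its MLPs by close approximations on large enough compact sets therefore changes the output uniformly little. So our approximation results also hold for these networks.

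## C Proofs of the Theoretical Statements

For a continuous function $g$ of time, let
$$Jg(t)=\int_0^t(t-s)\,g(s)\,ds.$$
This is the solution of $\ddot h=g$ with $h(0)=\dot h(0)=0$. The *clock* $\tau=J1=t^2/2$ is injective on $[0,T]$.

### C.1 Bumps Distinguish Histories

For a continuous path $x:[0,T]\to\mathbb R^m$, a point $p\in\mathbb R^{1+m}$ and $r>0$, define
$$B_{p,r}x=J\big[\operatorname{ReLU}\big(r-\|(\tau,x)-p\|_1\big)\big].$$
By (1), the force in brackets is an MLP of $(\tau,x)$.

**Lemma C.1 (Memory).** *Let $t>0$. If $B_{p,r}x(t)=B_{p,r}x'(t)$ for all $p$ and $r$, then $x=x'$ on $[0,t]$.*

*Proof.* Otherwise, by continuity, $x(a)\ne x'(a)$ for some $a\in[0,t)$. Since $\tau$ is injective, the point $p=(\tau(a),x(a))$ is not on the compact curve $\{(\tau(s),x'(s)):0\le s\le t\}$. Let $r>0$ be its $\ell^1$ distance from that curve. Along $x'$, the force vanishes on $[0,t]$. Along $x$, it is continuous, nonnegative and equal to $r$ at time $a$. Hence $B_{p,r}x'(t)=0<B_{p,r}x(t)$, a contradiction. $\square$

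### C.2 Cones Give the Readout

**Lemma C.2 (Readout).** *Let $Z$ be compact, let $\mathcal H\subset C(Z;\mathbb R)$ be nonempty, and let $f\in C(Z;\mathbb R^q)$. Suppose that $f(z)=f(y)$ whenever $h(z)=h(y)$ for all $h\in\mathcal H$. Then for every $\epsilon>0$ there are a finite tuple $\mathbf h$ from $\mathcal H$ and an MLP $\rho$ with $|f-\rho(\mathbf h)|<\epsilon$ on $Z$.*

*Proof.* By running MLPs in parallel, we may assume $q=1$. The open sets
$$\{(z,y):\ f(z)-\epsilon<f(y)+N|h(z)-h(y)|\},\qquad h\in\mathcal H,\ N\in\mathbb N,$$
cover $Z\times Z$, because either $f(z)=f(y)$ or some $h$ separates $z$ from $y$. Take a finite subcover. Let $\mathbf h$ list its functions and let $N$ be its largest integer. Then
$$f(z)-\epsilon<c_y(z):=f(y)+N\|\mathbf h(z)-\mathbf h(y)\|_1\qquad\text{for all }z,y\in Z.$$
Since $c_y(y)=f(y)$, the open sets $\{z:c_y(z)<f(z)+\epsilon\}$ cover $Z$. Take a finite subcover, indexed by $y_1,\dots,y_k$. Then
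$$f-\epsilon<\min_j c_{y_j}<f+\epsilon\qquad\text{on }Z,$$
and this minimum is an MLP of $\mathbf h$ by (1). $\square$

### C.3 Proof of Universality

*Proof of Theorem 3.1.* Set $W$, $W_D$, $W_V$ and $U$ to zero. Then (2) reads
$$\ddot H_v=\varphi(X_v,H_v),\qquad H_v(0)=X_v(0)W_H,\qquad \dot H_v(0)=0.$$
For any finite list of pairs $(p_j,r_j)$, one layer has the state
$$H_v=\big(X_v(0),\ \tau,\ B_{p_1,r_1}X_v,\ \dots,\ B_{p_k,r_k}X_v\big).\tag{3}$$
To obtain it, take $W_H=[I\ \ 0]$, and let $\varphi$ output $0$ for the first block, $1$ for the clock, and the bump forces for the other columns.

Let $Z=K\times[0,T]$, and let $\mathcal H$ consist of all entries of all states (3), viewed as functions of $(X,t)$. These functions are continuous, and so is $f(X,t)=\Phi(X)(t)$.

Suppose all members of $\mathcal H$ agree at $(X,t)$ and $(X',t')$. The clock gives $t=t'$. Then $X=X'$ on $[0,t]$, by the first block if $t=0$ and by Lemma C.1 at each node if $t>0$. Causality gives $f(X,t)=f(X',t')$.

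By Lemma C.2, $f$ is within $\epsilon$ of an MLP of finitely many members of $\mathcal H$. They all occur in a single state (3), and we take this MLP as the readout. $\square$

### C.4 Proof for the Shared Readout

*Proof of Theorem 3.2.* **(a) implies (b).** It suffices to show that every STORM with shared readout gives equal outputs at twins. At $t=0$, the output at $v$ is a function of $X_v(0)$, the same function for all nodes.

For $t>0$, run the model on the two copies of $\mathcal G$, and fix a partition balanced on $[0,t]$. The initial data are class-constant by (B1). If $H$ and $\dot H$ are class-constant at a time in $[0,t]$, then so is the right-hand side of (2). For $D$ and $F$, this follows from (B1) and (B2). For the Laplacian term, it follows from (B2) and
$$(\widehat LH)_v=-\sum_{C\not\ni v}(L\mathbf 1_C)_v\;a_{Cv}\,(H_v-H_C).$$
Here $C$ runs over the classes, $H_C$ is the common row on $C$, and the resistance $a_{Cv}$ depends only on $C$ and the class of $v$.

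Thus (2) restricts to the class-constant subspace. Its right-hand side is continuous in time and locally Lipschitz in $(H,\dot H)$, so by uniqueness the solution stays in that subspace on $[0,t]$. The output is therefore class-constant on $[0,t]$. In particular it satisfies (B1), and the argument repeats for any further layer.

**(b) implies (a).** Let $\mathcal H$ be the smallest family of functions of $(X,t,v)\in K\times[0,T]\times\mathcal V$ that contains the coordinates of $X_v(0)$ and is closed under forming
$$J\psi(X,h_1,\dots,h_m),\qquad JLh,\qquad JSh.\tag{4}$$
Here $m\ge0$, $\psi$ is a scalar MLP applied pointwise, and $L,S$ act on the node index. We call the members of $\mathcal H$ *channels*. They are continuous.

Any finitely many channels, together with those used to build them, are the columns of one layer. To see this, take $W_D=W_V=0$ and unit resistances. The coordinates of $X_v(0)$ come from $W_H$ and have zero acceleration. The other columns start at zero. The three kinds of acceleration in (4) come from an output of $\varphi$, an entry $-1$ of $W$, and an entry $1$ of $U$, respectively.

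Write $z\equiv z'$ if all channels agree at $z$ and $z'$. We will apply Lemma C.2 to $f(X,t,v)=\Phi(X)_v(t)$ on $K\times[\delta,T]\times\mathcal V$. By (b), it suffices to show that equivalent points are twins.

Let $(X,t,v)\equiv(X',t',v')$. The clock is a channel, so $t=t'$. If $t=0$, the initial channels show that the points are twins. If $t>0$, partition the $2n$ nodes by the relation $\equiv$ on the points $(X,t,u)$ and $(X',t,u)$, $u\in\mathcal V$. If $g$ is the input or a channel, then every $B_{p,r}g$ is a channel. Lemma C.1 therefore gives:
$$\text{the input and every channel are class-constant throughout }[0,t].\tag{5}$$
In particular, (B1) holds.

For (B2), fix a class $C$. Choose a finite tuple $\mathbf h$ of channels whose value $p$ on $C$ at time $t$ differs from its value on every other class. For small $r>0$, the bump
$$\beta=\operatorname{ReLU}(r-\|\mathbf h-p\|_1)$$
equals $r\mathbf 1_C$ at time $t$. For $M\in\{L,S\}$, the function $JMJ\beta$ is a channel, so it is class-constant on $[0,t]$ by (5). Since $t>0$, so is its fourth time derivative $M\beta$. Evaluating at time $t$ shows that $M\mathbf 1_C$ is class-constant. The vectors $\mathbf 1_C$ span the class-constant vectors, so (B2) holds and the two points are twins. $\square$

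### C.5 Proof for Node-Discriminating Inputs

*Proof of Corollary 3.3.* The condition at time $0$ is exactly (b) at $t=0$. By Theorem 3.2, it remains to check (b) for twins $(X,t,v)$ and $(X',t,v')$ with $t>0$. Take a balanced partition that joins $v$ and $v'$. Under either hypothesis the initial rows are distinct, so each class has at most one node from each copy.

Suppose $\{u,u'\}$ is a class, with $u$ in the first copy. Let $w$ be a neighbor of $u$, and let $C$ be the class of $w$. By (B2),
$$(L\mathbf 1_C)_{u'}=(L\mathbf 1_C)_u=-1,$$
so $C$ contains a neighbor of $u'$. Starting from $\{v,v'\}$ and using connectedness, we find that every node $u$ of the first copy has a partner $\sigma(u)$ in the second. The map $\sigma$ is injective and sends edges to edges, so it is an automorphism of the finite graph $\mathcal G$.

We have $\sigma(v)=v'$, and (B1) gives $X'_{\sigma(u)}=X_u$ on $[0,t]$ for all $u$. Under (i), $\sigma$ is the identity, and causality gives (b). Under (ii), causality and equivariance give $\Phi(X')_{\sigma(v)}(t)=\Phi(X)_v(t)$. $\square$
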